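\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator{\supp}{supp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\Eb}{\bar{\mathbb{E}}}
\newcommand{\opn}[1]{|\!|\!|#1|\!|\!|_{\infty}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Proof of Support Recovery in Meta Learning\\
for High-dimensional Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the guarantees of Xie and Honorio for meta learning
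of Ising models, where the samples of many random tasks are pooled into one
$\ell_1$-regularized logistic regression per node. We give a short,
self-contained proof of support union recovery, and the same argument handles
the novel task. The proof compares the sample gradient directly with the linear
map defined by the \emph{population} Fisher information. The sample Fisher
information is never inverted, and its eigenvalues and incoherence are never
estimated. For $p$ nodes and maximum degree $d$, this lowers the sufficient
sample sizes from $d^3\log p$ and $d^3\log d$ to $d^2\log p$ and $d^2\log d$,
and it removes the upper eigenvalue assumption. Read literally, the two
original theorems are false. We prove them with three corrections and show by
example that none of the three can be omitted.
\end{abstract}

\section{Introduction}

An Ising model describes binary variables that interact along the edges of a
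graph, and model selection asks for this graph given samples. A standard method
regresses each variable on the others with a logistic loss and an $\ell_1$
penalty. Ravikumar et al.\ \cite{RWL} showed that, under dependency and
incoherence conditions on the population Fisher information, the method
succeeds with $\Omega(d^3\log p)$ samples on graphs with $p$ nodes and maximum
degree $d$.

When one task has too few samples, related tasks can help. Meta learning by
pooling was studied for sparse regression by Wang and Honorio \cite{WH} and for
precision matrices by Zhang et al.\ \cite{ZZH}. Xie and Honorio \cite{XH}
brought it to Ising models. Their main theorem says that $K$ random tasks with
$n$ samples each reveal the union of the edge sets once
$nK=\Omega(d^3\log p)$. Their second theorem says that a novel task then needs
$\Omega(d^3\log d)$ samples.\footnote{All numbering and comments refer to the
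arXiv version \cite{XH}. The abstract of the journal version \cite{XH2} reports
the same rate for the support union, together with a matching lower bound that
we have not examined.} More recently, Kim and Park \cite{KP} studied transfer
between Ising models with a different, two-step estimator.

The proof in \cite{XH} follows the two stages of \cite{RWL}. One stage carries
out the primal-dual witness construction \cite{W} under conditions on the
\emph{sample} Fisher information. The other transfers those conditions from the
population to the sample, through eigenvalue bounds, perturbation of a matrix
inverse and a four-term expansion of the incoherence matrix. The transfer is
responsible for the power $d^3$. It also appears in the analysis of the Lasso
for Ising models by Meng et al.\ \cite{MOK}. Bach \cite{Bach}, Lee et al.\
\cite{LST} and Li et al.\ \cite{LSRC} gave streamlined or more general
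treatments of the first stage, but their hypotheses concern the sample Hessian,
so using them here would still require the transfer. Das et al.\ \cite{DDD}
analyze the logistic Lasso under a population incoherence condition, for
independent data and under additional norm and moment conditions.

We dispense with the transfer. On a small ellipsoid around the true parameter,
the sample gradient is close in $\ell_\infty$ to the linear map given by the
population Fisher information. This one estimate yields the error bound, strict
dual feasibility and uniqueness. One proposition and one Hoeffding bound
thereby replace the fourteen lemmas and two propositions of \cite{XH}, and
$d^3$ becomes $d^2$. The individual tools are known. The witness is that of
\cite{W,RWL}, and localizing a minimizer by inspecting a boundary is as in
\cite{RBLZ,RWL}. Bounding the logistic Taylor remainder by the Hessian itself,
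which makes an upper eigenvalue bound unnecessary, is Bach's self-concordance
idea \cite{Bach}. Linearization with a deterministic Hessian is familiar from
the graphical Lasso \cite{RWRY}, where the Hessian does not depend on the data.

The statements of \cite{XH} cannot be proved exactly as printed, and we make
three corrections. First, samples from one task share a random parameter, so
$nK$ must in general be replaced by an effective sample size $N\ge K/2$. It has
order $nK$ when $n$ is bounded or the tasks are close, and it equals $nK$ when
the assumptions are imposed conditionally on the task parameters. Second, the
penalty must be $\mathcal O(1/d)$, a restriction that \cite{XH} uses in its
proofs but omits from its theorems. Third, the $\log d$ guarantee for the novel
task holds for each node separately, and all nodes together require $\log p$.
Appendix \ref{app:ex} gives a counterexample for each point.

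\section{Preliminaries}

We write $\Lambda_{\min}$ and $\Lambda_{\max}$ for extreme eigenvalues and
$\opn{A}=\max_j\sum_l|A_{jl}|$. Sets used as subscripts select sub-vectors and
sub-matrices, and conditions on empty matrices are void. The average over the
sample under discussion is denoted by $\Eh$.

\subsection{Ising Model and Signed Neighborhoods}

Let $V=\{1,\dots,p\}$. The Ising model with parameter
$\theta^*\in\R^{\binom p2}$ is the distribution
\[
\PP_{\theta^*}(x)\propto\exp\Big\{\sum_{s<t}\theta^*_{st}x_sx_t\Big\},
\qquad x\in\{-1,+1\}^p ,
\]
and its edges are the pairs in $\supp(\theta^*)$. The \emph{signed
neighborhood} of a node $r$ is the sign pattern of
$\theta^*_{\setminus r}=(\theta^*_{rt})_{t\ne r}$.

\subsection{Logistic Regression at a Node}

For $\theta\in\R^{p-1}$, the logistic loss at node $r$ is
\begin{equation}\label{loss}
\ell(\theta)=\Eh\big[\log\big(2\cosh(\theta^Tz)\big)-y\,\theta^Tz\big],
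\qquad y=x_r,\quad z=x_{\setminus r}.
\end{equation}
Its gradient and Hessian are the sample averages of
\begin{equation}\label{gH}
g(x;\theta)=\big(\tanh(\theta^Tz)-y\big)z
\qquad\text{and}\qquad
H(x;\theta)=\tanh'(\theta^Tz)\,zz^T .
\end{equation}
The entries of $g/2$ and $H$ lie in $[-1,1]$. Under $\PP_{\theta^*}$, the
conditional mean of $y$ given $z$ is $\tanh((\theta^*_{\setminus r})^Tz)$, and
hence
\begin{equation}\label{score}
\E_{\theta^*}\,g(X;\theta^*_{\setminus r})=0 .
\end{equation}

\section{The Generative Model and Improper Estimation Method}

The model and both estimators in this section are those of \cite{XH}.

\subsection{The Generative Model}

\begin{definition}\label{family}
Fix a \emph{common parameter} $\bar\theta\ne0$ and call $S=\supp(\bar\theta)$
the \emph{support union}. Let $\Delta^{(1)},\dots,\Delta^{(K)}$ be independent
draws from a distribution $P$ on vectors supported in $S$, and put
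$\bar\theta^{(k)}=\bar\theta+\Delta^{(k)}$. Given these parameters, task $k$
supplies $n$ samples from $\PP_{\bar\theta^{(k)}}$, and all $nK$ samples are
conditionally independent.
\end{definition}

Let $S_r=\{t:(r,t)\in S\}$ and $d=\max_r|S_r|$. The \emph{novel task} has a
given parameter $\tilde\theta$ supported in $S$. It supplies $\tilde n$ i.i.d.\
samples from $\PP_{\tilde\theta}$, independent of the auxiliary data.

\subsection{The Improper Estimation Method}

\paragraph{Estimating the Support Union.}
At each node $r$, form the loss \eqref{loss} from all $nK$ samples and solve
\begin{equation}\label{pooled}
\min_{\theta\in\R^{p-1}}\ \ell(\theta)+\lambda\|\theta\|_1 .
\end{equation}

\paragraph{Estimating the Novel Task.}
Once $S$ has been recovered, form the loss $\tilde\ell$ from the novel samples
and solve
\begin{equation}\label{novel}
\min_{\supp(\theta)\subseteq S_r}\ \tilde\ell(\theta)+\tilde\lambda\|\theta\|_1 .
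\end{equation}
This is a regularized logistic regression with covariates $z=x_{S_r}$.

\section{Theoretical Results}

\subsection{Assumptions}

\subsubsection{Assumptions for the Auxiliary Tasks}

Let $\tau\in[0,1]$ bound the total variation distance between any two of the
distributions $\PP_{\bar\theta+\Delta}$ with $\Delta$ in the support of $P$.
This imposes nothing, since $\tau=1$ is always allowed. We treat two versions
of the population mean $\Eb$ at once, each with its effective sample size $N$:
\begin{align*}
\text{joint version:}\qquad
&\Eb f=\E_{\Delta\sim P}\,\E_{\bar\theta+\Delta}f(X),
&N&=\frac{nK}{1+n\tau^2};\\
\text{conditional version:}\qquad
&\Eb f=\frac1K\sum_{k=1}^K\E_{\bar\theta^{(k)}}f(X),
&N&=nK.
\end{align*}
The joint version is the one specified in \cite{XH}. The factor $1+n\tau^2$
plays the role of the design effect in cluster sampling \cite{Kish}.

For a node $r$, the population Fisher information is
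$\bar Q=\Eb H(\cdot\,;\bar\theta_{\setminus r})$. The following conditions are
imposed at every node. In the conditional version $\bar Q$ is random, and the
first two are required almost surely.

\begin{assumption}[Dependency]\label{a1}
$\Lambda_{\min}(\bar Q_{S_rS_r})\ge C_{\min}$ for a constant $C_{\min}>0$.
\end{assumption}

\begin{assumption}[Incoherence]\label{a2}
$\opn{\bar Q_{S_r^cS_r}(\bar Q_{S_rS_r})^{-1}}\le1-\alpha$ for a constant
$\alpha\in(0,1]$.
\end{assumption}

\begin{assumption}[Centering]\label{a3}
For every $\varepsilon\in(0,1)$,
\[
\PP\bigg(\big\|\Eb g(\cdot\,;\bar\theta_{\setminus r})\big\|_\infty>
\sqrt{\frac{8\log(2p/\varepsilon)}{nK}}\bigg)\le\varepsilon .
\]
\end{assumption}

\emph{Remark.} These are Assumptions 4.1--4.3 of \cite{XH}, without the
requirement $\Lambda_{\max}(\Eb[zz^T])\le D_{\max}$. The centering condition is
written there with each task's gradient at its own parameter subtracted, which
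changes nothing by \eqref{score}.

\subsubsection{Assumptions for the Novel Task}

For a node $r$, let $T_r=\supp(\tilde\theta_{\setminus r})\subseteq S_r$ and
$\tilde Q=\E_{\tilde\theta}H(X;\tilde\theta_{\setminus r})$. We use Assumptions
4.4 and 4.5 of \cite{XH}, again without the upper eigenvalue bound.

\begin{assumption}\label{a4}
There are constants $\tilde C_{\min}>0$ and $\tilde\alpha\in(0,1]$ such that,
at every node,
\[
\Lambda_{\min}(\tilde Q_{T_rT_r})\ge\tilde C_{\min},\qquad
\opn{\tilde Q_{S_r\setminus T_r,\,T_r}(\tilde Q_{T_rT_r})^{-1}}\le1-\tilde\alpha .
\]
\end{assumption}

\subsection{Main Theorems}

\subsubsection{Recovery of the Support Union}

\begin{theorem}\label{thm1}
In the model of Definition \ref{family}, let Assumptions \ref{a1}--\ref{a3}
hold in either version. Suppose that
\begin{equation}\label{range}
\frac{56}{\alpha}\sqrt{\frac{\log p}{N}}\ \le\ \lambda\ \le\
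\frac{\alpha C_{\min}}{48\,d},
\end{equation}
a range that is nonempty once $N\ge2688^2\alpha^{-4}C_{\min}^{-2}\,d^2\log p$.
Then, with probability at least $1-2\exp(-\alpha^2\lambda^2N/1024)$, the
following hold at all nodes $r$ simultaneously.

(a) Problem \eqref{pooled} has a unique solution $\hat\theta_{\setminus r}$.

(b) This solution is supported in $S_r$ and satisfies
$\|\hat\theta_{\setminus r}-\bar\theta_{\setminus r}\|_2<2\sqrt d\,\lambda/C_{\min}$.
In particular, it selects no false edge, and it selects with the correct sign
every edge with $|\bar\theta_{rt}|\ge2\sqrt d\,\lambda/C_{\min}$.
\end{theorem}

\emph{Remark.} Theorem 4.6 of \cite{XH} asserts uniqueness and the same edge
selection, with $10$ in place of $2$ in the threshold. It claims failure
probability $\mathcal O(e^{-c\lambda^2nK})$ whenever
$\lambda\ge\beta\sqrt{\log p/(nK)}$ and $nK>Ld^3\log p$. Its proof also requires
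$\lambda d\le\alpha C_{\min}^2/(100(2-\alpha)D_{\max})$ \cite[Lemma D.6]{XH}.
Since $C_{\min}\le1\le D_{\max}$, that requirement implies the upper bound in
\eqref{range}.

Subject to this upper bound, Theorem \ref{thm1} gives the assertion of
\cite{XH} whenever $n\tau^2\le b$ for a constant $b$, with $d^2$ in place of
$d^3$ and
\[
\beta=\frac{56\sqrt{1+b}}{\alpha},\qquad
L=\Big(\frac{48\beta}{\alpha C_{\min}}\Big)^2,\qquad
c=\frac{\alpha^2}{1024(1+b)} .
\]
This covers bounded $n$ with no further condition on $P$. In the conditional
version, the assertion holds for all $n$ and $K$, with $b=0$ in these formulas.
In either version $N\ge K/2$, so $K=\Omega(d^2\log p)$ tasks suffice for every
$n\ge1$. Taking $\tau=0$ gives the single-task guarantee of \cite{RWL} with
$d^2\log p$ samples, a rate obtained there under conditions on the sample
matrices. As in both papers, recovering \emph{every} edge also requires the
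weakest edge to clear the threshold in (b).

\begin{proof}[Sketch of Proof for Theorem \ref{thm1}]
Hoeffding's bound controls each entry of the gradient and Hessian of $\ell$ at
$\bar\theta_{\setminus r}$. Taylor's formula then gives
$\|\nabla\ell(\bar\theta_{\setminus r}+u)-\bar Qu\|_\infty\le\alpha\lambda/2$
on an ellipsoid of vectors $u$ supported in $S_r$. On its boundary, the outward
slope of the loss exceeds any slope of the penalty, so the minimizer over the
ellipsoid is interior. Incoherence of $\bar Q$ makes this point a global
minimizer, and the same boundary inequality makes it unique. The complete proof
is in Appendices \ref{app:thm1} and \ref{app:tools}.
\end{proof}

\subsubsection{Recovery for the Novel Task}

\begin{theorem}\label{thm2}
Suppose that $S$ has been recovered, that Assumption \ref{a4} holds, and that
$\tilde\lambda>0$ satisfies
\begin{equation}\label{range2}
\frac{56}{\tilde\alpha}\sqrt{\frac{\log d}{\tilde n}}\ \le\ \tilde\lambda\ \le\
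\frac{\tilde\alpha\tilde C_{\min}}{48\,d},
\end{equation}
which is possible once
$\tilde n\ge2688^2\tilde\alpha^{-4}\tilde C_{\min}^{-2}\,d^2\log d$. Then for
each node $r$, the following hold with probability at least
$1-4\exp(-\tilde\alpha^2\tilde\lambda^2\tilde n/1024)$.

(a) Problem \eqref{novel} has a unique solution.

(b) This solution is supported in $T_r$, and it selects with the correct sign
every edge with $|\tilde\theta_{rt}|\ge2\sqrt d\,\tilde\lambda/\tilde C_{\min}$.

If \eqref{range2} holds with $\log p$ in place of $\log d$, the same
probability bound holds for all nodes simultaneously.
\end{theorem}

\begin{proof}[Sketch of Proof for Theorem \ref{thm2}]
The preceding argument applies with at most $d$ covariates and a gradient of
mean zero. See Appendix \ref{app:thm2}.
\end{proof}

\paragraph{Concluding Remarks.}
The data enter the proof only through entrywise bounds on one gradient and one
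Hessian per node. It therefore applies to any sampling scheme under which
averages of bounded functions concentrate. The order $1/d$ of the largest
admissible penalty is sharp, by Appendix \ref{ex2}. We do not claim that the
sample size $d^2\log p$ is optimal.

\begin{thebibliography}{99}

\bibitem{Bach} F.~Bach. Self-concordant analysis for logistic regression.
\emph{Electronic Journal of Statistics}, 4:384--414, 2010.

\bibitem{DDD} S.~Das, D.~Das, and S.~Dutta. Fast high-dimensional mean testing
via logistic regression. arXiv:2608.20286, 2026.

\bibitem{Hoef} W.~Hoeffding. Probability inequalities for sums of bounded
random variables. \emph{Journal of the American Statistical Association},
58:13--30, 1963.

\bibitem{KP} J.~Kim and S.~Park. Transfer learning in high-dimensional Ising
models. arXiv:2607.03005, 2026.

\bibitem{Kish} L.~Kish. \emph{Survey Sampling}. Wiley, 1965.

\bibitem{LST} J.~D. Lee, Y.~Sun, and J.~E. Taylor. On model selection
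consistency of regularized M-estimators. arXiv:1305.7477, 2013.

\bibitem{LSRC} Y.-H. Li, J.~Scarlett, P.~Ravikumar, and V.~Cevher. Sparsistency
of $\ell_1$-regularized $M$-estimators. arXiv:1410.7605, 2014.

\bibitem{MOK} X.~Meng, T.~Obuchi, and Y.~Kabashima. On model selection
consistency of Lasso for high-dimensional Ising models. arXiv:2110.08500, 2021.

\bibitem{RWL} P.~Ravikumar, M.~J. Wainwright, and J.~D. Lafferty.
High-dimensional Ising model selection using $\ell_1$-regularized logistic
regression. \emph{Annals of Statistics}, 38:1287--1319, 2010.

\bibitem{RWRY} P.~Ravikumar, M.~J. Wainwright, G.~Raskutti, and B.~Yu.
High-dimensional covariance estimation by minimizing $\ell_1$-penalized
log-determinant divergence. \emph{Electronic Journal of Statistics},
5:935--980, 2011.

\bibitem{RBLZ} A.~J. Rothman, P.~J. Bickel, E.~Levina, and J.~Zhu. Sparse
permutation invariant covariance estimation. \emph{Electronic Journal of
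Statistics}, 2:494--515, 2008.

\bibitem{W} M.~J. Wainwright. Sharp thresholds for high-dimensional and noisy
sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso).
\emph{IEEE Transactions on Information Theory}, 55:2183--2202, 2009.

\bibitem{WH} Z.~Wang and J.~Honorio. The sample complexity of meta sparse
regression. arXiv:2002.09587, 2020.

\bibitem{XH} H.~Xie and J.~Honorio. Meta learning for high-dimensional Ising
model selection using $\ell_1$-regularized logistic regression.
arXiv:2208.09539, 2022.

\bibitem{XH2} H.~Xie and J.~Honorio. Meta learning for support recovery of
high-dimensional Ising models. \emph{Transactions on Machine Learning
Research}, 2024.

\bibitem{ZZH} Q.~Zhang, Y.~Zheng, and J.~Honorio. Meta learning for support
recovery in high-dimensional precision matrix estimation. In \emph{ICML},
PMLR 139:12642--12652, 2021.

\end{thebibliography}

\appendix

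\section{Proof of Theorem \ref{thm1}}\label{app:thm1}

We use one deterministic fact and one probabilistic fact. Both are proved in
Appendix \ref{app:tools}.

\begin{proposition}\label{prop}
Let $\ell$ be the loss \eqref{loss} of any finite sample of points
$(y,z)\in\{-1,+1\}\times\{-1,+1\}^q$. Let $\theta^*\in\R^q$ have support $T$
with $|T|\le d$, and let $Q$ be a symmetric matrix with
\[
\Lambda_{\min}(Q_{TT})\ge C>0,\qquad
\opn{Q_{T^cT}(Q_{TT})^{-1}}\le1-\alpha,\qquad \alpha\in(0,1].
\]
Suppose that
\begin{equation}\label{hyp}
0<\lambda\le\frac{\alpha C}{48d},\qquad
\|\nabla\ell(\theta^*)\|_\infty\le\frac{\alpha\lambda}{4},\qquad
\max_{j,l}\big|(\nabla^2\ell(\theta^*)-Q)_{jl}\big|\le\lambda .
\end{equation}
Then $F=\ell+\lambda\|\cdot\|_1$ has a unique minimizer $\hat\theta$ on $\R^q$.
It is supported in $T$, and $\|\hat\theta-\theta^*\|_2<2\sqrt d\,\lambda/C$.
\end{proposition}

\begin{lemma}\label{lem}
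In either version, every fixed $f:\{-1,+1\}^p\to[-1,1]$ and every $\delta>0$
satisfy
\[
\PP\big(|\Eh f-\Eb f|>\delta\big)\le2e^{-N\delta^2/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm1}]
Fix a node $r$ and put $\delta=\alpha\lambda/16$. Evaluate $g$ and $H$ at
$\bar\theta_{\setminus r}$. Apply Lemma \ref{lem} to the $p(p-1)$ entries of
$g/2$ and $H$. Assumption \ref{a3} with $\varepsilon=2pe^{-nK\delta^2/2}$ gives
$\PP(\|\Eb g\|_\infty>2\delta)\le\varepsilon$, a bound that is trivial if
$\varepsilon\ge1$. Since $N\le nK$, outside an event of probability at most
$2p^2e^{-N\delta^2/2}$ we have
\[
\|\nabla\ell(\bar\theta_{\setminus r})\|_\infty\le2\delta+2\delta
=\frac{\alpha\lambda}4,\qquad
\max_{j,l}\big|(\nabla^2\ell(\bar\theta_{\setminus r})-\bar Q)_{jl}\big|
\le\delta\le\lambda .
\]
Proposition \ref{prop}, with $\theta^*=\bar\theta_{\setminus r}$ and
$Q=\bar Q$, then gives (a) and (b) at $r$. The lower bound in \eqref{range}
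implies $p^3\le e^{\alpha^2\lambda^2N/1024}$. Hence the probability of failure
at some node is at most
\[
2p^3e^{-\alpha^2\lambda^2N/512}\le2e^{-\alpha^2\lambda^2N/1024}.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{app:thm2}

\begin{proof}
Fix $r$, take $z=x_{S_r}$ and $\theta^*=(\tilde\theta_{rt})_{t\in S_r}$, and put
$\delta=\tilde\alpha\tilde\lambda/16$. At $\theta^*$, the mean of $g$ is zero by
\eqref{score}, and the mean of $H$ is $Q=\tilde Q_{S_rS_r}$. Apply Lemma
\ref{lem}, for a single fixed task and $N=\tilde n$, to the at most
$d+d^2\le2d^2$ entries of $g/2$ and $H$. It shows that \eqref{hyp} holds for
$\tilde\ell,\tilde\lambda,\tilde\alpha,\tilde C_{\min}$ outside an event of
probability at most $4d^2e^{-\tilde\alpha^2\tilde\lambda^2\tilde n/512}$.
Proposition \ref{prop} then gives (a) and (b). The stated probability follows
because \eqref{range2} implies
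$d^2\le e^{\tilde\alpha^2\tilde\lambda^2\tilde n/1024}$. With $\log p$ in
\eqref{range2}, this exponential is at least $p^3\ge pd^2$, which covers a union
bound over the nodes.
\end{proof}

\section{Proof of the Proposition and the Lemma}\label{app:tools}

\subsection{Proof of Proposition \ref{prop}}

Put $R=2d\lambda/C\le\alpha/24$ and consider the compact ellipsoid
\[
B=\{u\in\R^q:\ u_{T^c}=0,\ \ u^TQu\le2\lambda R\}.
\]
Let $\partial B$ be its subset where $u^TQu=2\lambda R$. By the eigenvalue
bound, every $u\in B$ has $\|u\|_2\le2\sqrt d\,\lambda/C$, with strict
inequality off $\partial B$. In particular $\|u\|_1\le\sqrt d\,\|u\|_2\le R$.

\paragraph{Step 1: Linearization.}
Since $|\tanh''|\le2\tanh'$, we have
$\tanh'(a+s)\le e^{2|s|}\tanh'(a)\le2\tanh'(a)$ for $|s|\le1/4$. For such $s$,
Taylor's formula gives
\[
|\tanh(a+s)-\tanh(a)-s\tanh'(a)|\le2s^2\tanh'(a).
\]
Let $u\in B$, and take $a=(\theta^*)^Tz$ and $s=u^Tz$, so that $|s|\le R$.
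Multiplying by $z_j$ and averaging over the sample, we obtain, with
$\hat Q=\nabla^2\ell(\theta^*)$,
\[
\|\nabla\ell(\theta^*+u)-\nabla\ell(\theta^*)-\hat Qu\|_\infty\le2u^T\hat Qu .
\]
By \eqref{hyp}, $\|(\hat Q-Q)u\|_\infty\le\lambda R$ and
$u^T\hat Qu\le2\lambda R+\lambda R^2$. Therefore
\begin{equation}\label{key}
\|\nabla\ell(\theta^*+u)-Qu\|_\infty
\le\frac{\alpha\lambda}4+\lambda R(5+2R)\le\frac{\alpha\lambda}2
\qquad\text{for all }u\in B .
\end{equation}

\paragraph{Step 2: Localization.}
By \eqref{key},
\begin{equation}\label{out}
u^T\nabla\ell(\theta^*+u)\ge2\lambda R-\frac{\alpha\lambda}{2}R>\lambda\|u\|_1
\qquad\text{for all }u\in\partial B .
\end{equation}
Let $\hat\theta=\theta^*+\hat u$ minimize $F$ over $\theta^*+B$. Replacing $u$
by $(1-s)u$ raises the penalty by at most $s\lambda\|u\|_1$. For
$u\in\partial B$ and small $s>0$, it lowers the loss by more than this, by
\eqref{out}. Thus $\hat u\notin\partial B$, which gives the claimed bound on
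$\|\hat u\|_2$. Each coordinate in $T$ can now be varied slightly in both
directions, so $w=\nabla\ell(\hat\theta)$ satisfies
\begin{equation}\label{kkt}
|w_j|\le\lambda\quad\text{and}\quad w_j\hat\theta_j=-\lambda|\hat\theta_j|
\qquad\text{for all }j\in T .
\end{equation}

\paragraph{Step 3: Strict Dual Feasibility.}
By \eqref{key} and \eqref{kkt}, $\|(Q\hat u)_T\|_\infty\le(1+\alpha/2)\lambda$.
Since $(Q\hat u)_{T^c}=Q_{T^cT}(Q_{TT})^{-1}(Q\hat u)_T$, another use of
\eqref{key} gives
\begin{equation}\label{dual}
\|w_{T^c}\|_\infty\le(1-\alpha)\Big(1+\frac\alpha2\Big)\lambda
+\frac{\alpha\lambda}2=\Big(1-\frac{\alpha^2}2\Big)\lambda<\lambda .
\end{equation}

\paragraph{Step 4: Optimality and Uniqueness.}
As $w^T\hat\theta=-\lambda\|\hat\theta\|_1$, every $\theta\in\R^q$ satisfies
\[
F(\theta)-F(\hat\theta)
=\big[\ell(\theta)-\ell(\hat\theta)-w^T(\theta-\hat\theta)\big]
+\sum_j\big(\lambda|\theta_j|+w_j\theta_j\big).
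\]
The bracket is nonnegative by convexity, and so is each summand by \eqref{kkt}
and \eqref{dual}. Hence $\hat\theta$ is a global minimizer. If $\theta$ is also
a minimizer, all these terms vanish. Then $v=\theta-\hat\theta$ is supported in
$T$ by \eqref{dual}, and $v^Tz=0$ at every sample point because $\log\cosh$ is
strictly convex. By \eqref{gH}, $v^T\nabla\ell$ is identically zero. If
$v\ne0$, a positive multiple of $v$ lies in $\partial B$ and violates
\eqref{out}. So $\theta=\hat\theta$.\qed

\subsection{Proof of Lemma \ref{lem}}

Hoeffding's lemma \cite{Hoef} states that a random variable $Y$ with values in
an interval of length $2b$ satisfies $\E e^{s(Y-\E Y)}\le e^{s^2b^2/2}$ for all
real $s$. Let $m_k=\E_{\bar\theta^{(k)}}f$ and $m=\frac1K\sum_km_k$. Given the
task parameters, the $nK$ samples are independent. The $m_k$ are themselves
independent and lie in an interval of length $2\tau$. Hence
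\[
\E\big[e^{s(\Eh f-m)}\,\big|\,\Delta^{(1)},\dots,\Delta^{(K)}\big]
\le e^{s^2/(2nK)},\qquad
\E e^{s(m-\E m)}\le e^{s^2\tau^2/(2K)} .
\]
In the conditional version $\Eb f=m$, and in the joint version $\Eb f=\E m$. In
both cases $\E e^{s(\Eh f-\Eb f)}\le e^{s^2/(2N)}$. Markov's inequality with
$s=\pm N\delta$ finishes the proof.\qed

\section{Illustrative Counterexamples}\label{app:ex}

These examples play no part in the proofs above. They satisfy all the
assumptions of \cite{XH}, including the bound $D_{\max}$, and show that each
correction is needed. Population means are taken in the joint version.

\subsection{The Effective Sample Size Cannot Be Replaced by
\texorpdfstring{$nK$}{nK}}\label{ex1}

Let $p=2$, so that $\E_\theta X_1X_2=\tanh\theta$. Let $\tanh\bar\theta=1/4$,
and let $\tanh\bar\theta^{(k)}$ be $0$ or $1/2$ with equal probability. Then
$\Eb g=0$, and the assumptions hold with $C_{\min}=15/16$ and
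$\alpha=D_{\max}=1$. Fix $K$ and any $\lambda\in(0,1/60]$. This $\lambda$ obeys
the upper bound in \eqref{range}, and $\bar\theta>10\lambda/C_{\min}$. Theorem
4.6 of \cite{XH} thus predicts that the edge is found with probability tending
to one as $n\to\infty$.

With probability $2^{-K}$, however, no task contains the edge. The estimate is
zero whenever $|\Eh x_1x_2|\le\lambda$, so the edge is missed with probability
at least $2^{-K}(1-2e^{-nK\lambda^2/2})$, which tends to $2^{-K}$. The gap in
\cite[Appendix F]{XH} is that Hoeffding's bound is applied to $nK$ conditionally
independent terms centered at their \emph{unconditional} means.

\subsection{The Penalty Must Be of Order at Most
\texorpdfstring{$1/d$}{1/d}}\label{ex2}

We show that there are absolute constants $C_{\min},D_{\max},A$ with the
following property. For every large $d$, some family satisfies the assumptions
with $\alpha=1/2$ and $\Eb g=0$, and yet a fixed penalty $\lambda\in(0,2A/d]$
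selects a false edge with probability tending to one when $n=1$ and
$K\to\infty$.

\paragraph{The Common Parameter.}
Join a node $r$ to the nodes $1,\dots,d$, and join one more node $t$ to node
$1$. Let $\bar\theta$ give weight $d^{-1/2}$ to every edge of this tree. Write
$\E_0=\E_{\bar\theta}$, $\rho=\tanh(d^{-1/2})<1/2$ and
$\xi=d^{-1/2}\sum_{i=1}^dX_i$. The products of spins across edges are
independent with mean $\rho$. Thus $\E_0\xi^2\le2$, and by the central limit
theorem $\xi$ converges in law, as $d\to\infty$, to the equal mixture of
$\mathcal N(1,1)$ and $\mathcal N(-1,1)$.

We first check the assumptions with $\E_0$ in place of $\Eb$. Centering is
\eqref{score}. Let $j\ne v$ be a non-neighbor of a node $v$, and let $l$ be the
neighbor of $v$ on the path to $j$. Then
$\E_0[X_j\mid X_{S_v}]=\rho^{\mathrm{dist}(j,l)}X_l$, so
$\bar Q_{jS_v}=\rho^{\mathrm{dist}(j,l)}\bar Q_{lS_v}$ and $\alpha=1/2$ works.
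The off-diagonal second moments have squares summing to at most
$2(d+1)\rho^2+(d+2)^2\rho^4=\mathcal O(1)$, which bounds $D_{\max}$. At
$v\ne r$, the matrix $\bar Q_{S_vS_v}$ has size at most two and tends to the
identity. At $r$, exchangeability shows that its eigenvalues are
$\E_0[\xi^2\tanh'\xi]$ and $(d\,\E_0\tanh'\xi-\E_0[\xi^2\tanh'\xi])/(d-1)$.
Both have positive limits.

\paragraph{The Tasks.}
Consider the odd functions
\[
\phi_1=\xi,\qquad\phi_2=\tanh\xi,\qquad\phi_3=\xi\tanh'\xi,\qquad
\phi_4=\xi^2\tanh''\xi .
\]
They are linearly independent on $[-1,1]$, since their continuations have poles
of orders $0,1,2,3$ at $\mathrm i\pi/2$. Their Gram matrix for the inner product
$\E_0[\phi\psi\mathbf 1_{|\xi|\le1}]$ therefore has a nonsingular limit.
Subtract from $\phi_4$ its projection on the other three, set the result to
zero outside $[-1,1]$, and rescale. For large $d$ this gives an odd function
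$h=h(\xi)$, vanishing outside $[-1,1]$, with
\begin{equation}\label{h}
|h|\le1,\qquad\E_0[h\phi_1]=\E_0[h\phi_2]=\E_0[h\phi_3]=0,\qquad
\E_0[h\phi_4]\ge c_0,
\end{equation}
where $c_0>0$ is absolute. Let $\mu$ have the same marginal on
$X_{\setminus t}$ as $\PP_{\bar\theta}$, and let
\[
\E_\mu[X_t\mid X_{\setminus t}]=\rho X_1+h(\xi)/2 .
\]
Then $\mu$ is strictly positive and invariant under $x\mapsto-x$, so it is in
the relative interior of the simplex of such invariant distributions. The
$2^{p-1}$ Ising models on our tree with weights $\pm W$ converge to the vertices
of this simplex as $W\to\infty$. For large $W$, $\mu$ is thus a mixture of them.
Choose $P$ accordingly, so that $\Eb=\E_\mu$.

For any function $f$ of $X_{\setminus t}$, passing from $\E_0$ to $\E_\mu$
changes the mean of $X_tf$ by $\E_0[hf]/2$. By \eqref{h}, exchangeability and
$\E_0[X_r\mid\xi]=\tanh\xi$, this change is zero when $f$ is $X_i$, $X_r$,
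$\tanh\xi$ or $X_i\tanh'\xi$, for $1\le i\le d$. So all second moments are
unchanged, as are $\Eb g$ and the columns $S_r$ of $\bar Q$ at node $r$. At a
node $v\ne r$, the entries of $g$ and of the columns $S_v$ of $H$ are sums of
even functions of at most three spins, so their means depend only on second
moments. All the assumptions therefore hold for $\mu$ with the same constants.

\paragraph{The False Edge.}
Let $\bar\ell$ be the loss at $r$ with $\E_\mu$ in place of $\Eh$. It is
strictly convex because $\mu$ is positive. Put $A=20/c_0$ and $s=A/\sqrt d$, and
let $\theta^\circ$ have entries $(1-s)/\sqrt d>0$ at $1,\dots,d$ and $0$ at $t$.
For $1\le i\le d$ we have $\nabla_i\bar\ell(\theta^\circ)=-\lambda$, where
\[
\lambda:=d^{-1/2}\,\E_0\big[\xi\big(\tanh\xi-\tanh((1-s)\xi)\big)\big]
\in(0,2A/d].
\]
Hence $\theta^\circ$ minimizes $\bar\ell+\lambda\|\cdot\|_1$ subject to
$\theta_t=0$. By \eqref{h} and Taylor's formula,
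\[
\nabla_t\bar\ell(\theta^\circ)
=-\rho\lambda+\tfrac12\E_0\big[h\tanh((1-s)\xi)\big]
\ge-\lambda+\frac{c_0s^2}4-\mathcal O(s^3)
\ge\frac{3A}d-\mathcal O(d^{-3/2})>\lambda
\]
for large $d$. So the unconstrained minimizer has $\theta_t\ne0$. Now fix $d$,
take $n=1$, and let $K\to\infty$. All solutions of \eqref{pooled} lie in the
compact set $\|\theta\|_1\le(\log2)/\lambda$, on which $\ell\to\bar\ell$
uniformly almost surely. They converge to the population minimizer, and so they
eventually select the false edge $(r,t)$.

\subsection{The Bound with \texorpdfstring{$\log d$}{log d} Cannot Hold at All
Nodes at Once}\label{ex3}

Let the novel task consist of disjoint copies of a three-node path with unit
weights, and let $S$ be its edge set. Then $d=2$, and the assumptions hold with
constants independent of the number of copies. Fix $\tilde\lambda>0$, small
enough that the edges clear the selection threshold, and fix any even
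$\tilde n$, however large. In each copy, independently and with the same
positive probability, the sample correlation between the first leaf and the
center is exactly zero. Problem \eqref{novel} at that leaf then returns zero. As
the number of copies grows, some node misses an edge with probability tending
to one.

\end{document}
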